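\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathcal{Q}}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}
\newtheorem{asm}{Assumption}

\title{\LARGE\bf On the Regularizing Effect of Quantization in\\
Dynamic Mode Decomposition: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dynamic Mode Decomposition (DMD) fits a linear model to snapshots of a
dynamical system by least squares. Maity, Goswami, and Narayanan showed
that, with many snapshots, DMD on dither-quantized data amounts to
ridge-regularized DMD on the exact data. This note gives a short proof of
their theorem. One variance bound shows that the quantized cost
approximates the regularized cost with a \textit{relative} error that
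vanishes almost surely, uniformly over all matrices. Comparing the costs
at the two minimizers then finishes the proof. The argument quotes no law
of large numbers, inverts no matrix, and needs no rank or ergodicity
hypothesis. It also gives an explicit bound for finitely many snapshots.
\end{abstract}

\section{Introduction}

The Koopman operator makes linear methods available for nonlinear systems,
with uses ranging from fluid flows to control. In practice it is estimated
from data, commonly by DMD \cite{Schmid} or by its extension to general
observables, EDMD \cite{Williams}. When the data pass through a channel of
limited bandwidth they are quantized, and the estimate changes.

Maity, Goswami, and Narayanan \cite{MGN} identified this change for
\textit{dither quantization} with resolution $\epsilon$. Their main theorem
says that, in the large data regime, quantization adds the penalty
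$\frac{\epsilon^2}{12}\|A\|^2$ to the least-squares problem. They prove it
by expanding the cost and averaging each kind of noise term separately.

That input noise acts on average as a ridge penalty is classical
\cite{Bishop}. For DMD with sensor noise, Dawson et al.\ \cite{Dawson}
derived an approximate formula for the bias, and Takeishi et al.\
\cite{Takeishi} obtained almost sure limits of the noisy moment matrices
under ergodicity. Total least-squares DMD \cite{Dawson,Hemati} works with
stacked pairs of snapshots, as we do below, and its strong convergence was
studied by Aishima \cite{Aishima}.

The contributions of this note are the following.
(1) We prove the main theorem of \cite{MGN} in three short steps, with no
term-by-term analysis. The observation behind the proof is that the penalty
produced by the dither, taken together with its constant term, already
dominates the fluctuation of the cost at every matrix.
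(2) We show that the same steps say how many snapshots are enough.
The theorem belongs to \cite{MGN}, and the individual tools are old. The
passage through perfect squares is Rajchman's (see
\cite[Thm.~5.1.2]{Chung}), and comparing minimizers through a relative
error bound is the usual argument for sketched least squares \cite{Sarlos}.

Section~\ref{sec:background} recalls DMD and dither quantization, and
Section~\ref{sec:problem} formulates the claim. Section~\ref{sec:main}
states the results, and Section~\ref{sec:examples} explains their form by
two examples. Section~\ref{sec:discussion} compares the proof with earlier
ones, and Section~\ref{sec:conclusions} concludes. The proofs are in the
Appendix.

\textit{Notations:} We write $\|\cdot\|$ for the Euclidean norm of a vector
and the Frobenius norm of a matrix, $I$ for an identity matrix, and $\E$
for expectation over the dither.

\section{Background}\label{sec:background}

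\subsection{Koopman Operator and Dynamic Mode Decomposition}

The Koopman operator of a system $x_{t+1}=f(x_t)$ sends an observable $g$
to $g\circ f$. Fix a trajectory and real observables
$\varphi^1,\dots,\varphi^N$, and let $\varphi_t\in\R^N$ have entries
$\varphi_t^i=\varphi^i(x_t)$. From the data matrices
\[
\Phi=[\varphi_0\ \cdots\ \varphi_{T-1}],\qquad
\Phi'=[\varphi_1\ \cdots\ \varphi_T],
\]
EDMD estimates the operator by a minimizer of $\|\Phi'-A\Phi\|^2$ over
$A\in\R^{N\times N}$. Taking the state coordinates as observables gives
DMD.

\subsection{Dither Quantization}\label{sec:dither}

The mid-point uniform quantizer of resolution $\epsilon>0$ decodes $y$ as
\begin{equation}\label{eq:Q}
\Q(y)=u_{\min}+\epsilon\left\lfloor\frac{y-u_{\min}}{\epsilon}
\right\rfloor+\frac{\epsilon}{2}.
\end{equation}
With independent dithers $w_t^i$, uniform on
$[-\frac\epsilon2,\frac\epsilon2]$, the available data are
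\[
\tilde\varphi_t^i=\Q(\varphi_t^i+w_t^i)-w_t^i=\varphi_t^i+e_t^i .
\]
It is well known \cite{Gray} that the errors $e_t^i$ are independent and
uniform on $[-\frac\epsilon2,\frac\epsilon2]$. Indeed,
$e_t^i=\epsilon(\frac12-\theta)$, where $\theta$ is the fractional part of
$(\varphi_t^i+w_t^i-u_{\min})/\epsilon$. The latter is uniform on an
interval of length one, so $\theta$ is uniform on $[0,1)$. Each error
depends only on its own dither, which gives independence. The errors thus
have mean zero and variance
\[
\sigma^2=\epsilon^2/12 .
\]
This is the error model used in \cite{MGN}. Saturation of the quantizer is
treated in Section~\ref{sec:saturation}.

\section{Problem Statement}\label{sec:problem}

Form $\tilde\Phi$ and $\tilde\Phi'$ from the vectors $\tilde\varphi_t$ in
the same way as $\Phi$ and $\Phi'$. The quantized and the regularized costs
are
\begin{align*}
\tilde J_T(A)&=\tfrac1T\|\tilde\Phi'-A\tilde\Phi\|^2,\\
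J_T(A)&=\tfrac1T\|\Phi'-A\Phi\|^2+\sigma^2\|A\|^2+N\sigma^2 .
\end{align*}
Let $\tilde K_T$ be any minimizer of $\tilde J_T$, and let $K_T$ be the
minimizer of the strictly convex quadratic $J_T$. The constant $N\sigma^2$
has no effect on $K_T$.

Theorem~1 of \cite{MGN} states that $\tilde K_T=K_T$ for large $T$, and its
proof asserts the same of $\tilde J_T(A)$ and $J_T(A)$. Both equalities are
derived there from almost sure limits as $T\to\infty$, and they have to be
read in that sense (see Section~\ref{sec:examples}). Our task is therefore
to show that both differences tend to zero almost surely.

\section{DMD with Quantized Data}\label{sec:main}

We need only the boundedness assumed in \cite{MGN}, and only along the
trajectory.

\begin{asm}\label{asm:bounded}
There is a constant $L$ such that $|\varphi_t^i|+\frac\epsilon2\le L$ for
all $i$ and $t$.
\end{asm}

\begin{thm}\label{thm:main}
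Under Assumption~\ref{asm:bounded}, there are random variables
$\delta_T\ge0$, tending to zero almost surely, such that
\begin{equation}\label{eq:relative}
|\tilde J_T(A)-J_T(A)|\le\delta_T\,J_T(A)
\end{equation}
for all $A\in\R^{N\times N}$ and $T\ge1$. Almost surely, $\tilde K_T$ is
unique for all large $T$, and
\begin{equation}\label{eq:limit}
\lim_{T\to\infty}\|\tilde K_T-K_T\|=0 .
\end{equation}
\end{thm}

\begin{proof}
See Appendix~A.
\end{proof}

The limit \eqref{eq:limit} is the theorem of \cite{MGN}. For each fixed
$A$ the sequence $J_T(A)$ is bounded, so \eqref{eq:relative} also gives
$\tilde J_T(A)-J_T(A)\to0$. This is the identity between the costs on which
the recovery procedure of \cite{MGN} is based.

\begin{rem}
Explicitly, $K_T=\Phi'\Phi^\top(\Phi\Phi^\top+T\sigma^2I)^{-1}$. If it
happens that $\frac1T\Phi\Phi^\top\to G$ and $\frac1T\Phi'\Phi^\top\to C$,
then \eqref{eq:limit} gives $\tilde K_T\to C(G+\sigma^2I)^{-1}$ almost
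surely, even for singular $G$.
\end{rem}

\subsection{Finite Data Regime}

The proof also gives the words ``large $T$'' a quantitative meaning. The
next result is a by-product and plays no part in the proof of
Theorem~\ref{thm:main}. Its constants are not optimized.

\begin{thm}\label{thm:finite}
Under Assumption~\ref{asm:bounded}, let $\kappa=NL^2/\sigma^2$, $0<p<1$,
and $T\ge196\kappa^2/p$. With probability at least $1-p$,
\[
\|\tilde K_T-K_T\|\le\frac{28\,\kappa^{3/2}}{\sqrt{pT}} .
\]
\end{thm}

\begin{proof}
See Appendix~B.
\end{proof}

The finite data result of \cite{MGN} answers a different question. It
compares $\tilde K_T$ with the unregularized estimate as $\epsilon\to0$.

\section{Examples}\label{sec:examples}

Two examples with $N=1$ show why the theorem must take the form
\eqref{eq:limit}.

\subsection{A system at rest}

If $\varphi_t=0$ for all $t$, then $K_T=0$, whereas
\[
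\tilde K_T=\frac{\sum_{t<T}e_te_{t+1}}{\sum_{t<T}e_t^2}\ne0
\quad\text{almost surely}.
\]
Exact equality of the two minimizers thus fails for every finite $T$.

\subsection{The doubling map}

Let $f(x)=2x\bmod1$, and let $\varphi=\pm1$ according to the first binary
digit of $x$. Choose the digits of $x_0$ so that $\varphi_t$ is in turn
constant and alternating on blocks of lengths $1!,2!,3!,\dots$. Then
\[
K_T=\frac{1}{(1+\sigma^2)T}\sum_{t<T}\varphi_t\varphi_{t+1}
\]
has both $\pm(1+\sigma^2)^{-1}$ as limit points. So neither estimate need
converge, although their difference does.

\section{Discussions}\label{sec:discussion}

\subsection{Comparison with Earlier Proofs}

The proof in \cite{MGN} expands each squared residual into six terms. It
uses a lemma and three corollaries to average the products of errors, with
a fourth-moment computation for $e_t^ie_{t+1}^i$. Two further arguments are
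left implicit there. The products of errors with data have time-varying
weights, so they are not covered by the limit $\frac1T\sum_te_t\to0$ that
is invoked for them. Also, one must pass from convergence of the cost at
each fixed $A$ to convergence of the minimizers.\footnote{The sequel
\cite{MG} continues the study for EDMD. We cite it from memory and have not
compared its proofs with ours.}

The other established route goes through the formula
$\tilde K_T=\tilde\Phi'\tilde\Phi^\top(\tilde\Phi\tilde\Phi^\top)^{-1}$. In
\cite{Dawson} the two products are expanded into eight terms and the
inverse into a series, which yields an approximation for small noise. In
\cite{Takeishi} the limits of such products come from ergodicity, which is
not assumed here. To reach Theorem~\ref{thm:main} along this route, one has
to average the products and then control the perturbation of the inverse
along a sequence that may have no limit.

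In Appendix~A the products are never separated into kinds. All that matters
is that each summand is bounded and involves only two consecutive dither
vectors, so one second-moment bound replaces the three corollaries and also
covers the weighted sums. The resulting estimate is relative and holds for
all $A$ at once. It can therefore be evaluated at the random matrix
$\tilde K_T$, with no formula for that matrix, no prior bound on it, and no
compactness argument.

\subsection{Saturation}\label{sec:saturation}

A quantizer with range $[u_{\min},u_{\max}]$ restricts the output of
\eqref{eq:Q} to
$\mathcal I=[u_{\min}+\frac\epsilon2,\,u_{\max}-\frac\epsilon2]$. For data
in $\mathcal I$ this almost surely changes nothing. A value outside
$\mathcal I$ is sent to the nearest extreme level whatever the dither, and
the same holds almost surely for the nearest endpoint of $\mathcal I$. So
saturation amounts to clipping the data to $\mathcal I$, as noted in
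\cite[Sec.~3.3]{Guo}. Our proofs apply to any bounded sequence
$(\varphi_t)$. Both theorems therefore hold under saturation as well, with
$\Phi$ and $\Phi'$ formed from the clipped data.

\section{Conclusions}\label{sec:conclusions}

The theorem of Maity, Goswami, and Narayanan follows from a variance bound,
a trace identity, and a comparison of two minimizers. The ridge penalty
created by the dither does most of the work: it bounds the fluctuation of
the cost, and it turns closeness of costs into closeness of minimizers.

\appendix

\subsection{Proof of Theorem~\ref{thm:main}}

Stack consecutive snapshots, and set
\begin{gather*}
z_t=\begin{bmatrix}\varphi_{t+1}\\ \varphi_t\end{bmatrix},\qquad
\tilde z_t=\begin{bmatrix}\tilde\varphi_{t+1}\\
\tilde\varphi_t\end{bmatrix},\\
D_t=\tilde z_t\tilde z_t^\top-z_tz_t^\top-\sigma^2I,\\
S_T=\sum_{t=0}^{T-1}D_t,\qquad
\delta_T=\frac{\|S_T\|}{\sigma^2T}.
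\end{gather*}

\textit{Step 1: $\delta_T\to0$.}
The entries of $\tilde z_t-z_t$ are independent, with mean zero and
variance $\sigma^2$. Hence
$D_t=\tilde z_t\tilde z_t^\top-\E[\tilde z_t\tilde z_t^\top]$, which has
mean zero and norm at most $c=4NL^2$. For $|s-t|\ge2$ the matrices $D_s$
and $D_t$ involve disjoint sets of dithers and are independent, so
\begin{equation}\label{eq:variance}
\E\|S_T\|^2=\sum_{\substack{0\le s,t<T\\ |s-t|\le1}}
\E\tr(D_sD_t^\top)\le3c^2T .
\end{equation}
The series $\sum_{k\ge1}\|S_{k^2}\|^2/k^4$ thus has finite expectation, and
its terms tend to zero almost surely. For $k=\lfloor\sqrt T\rfloor$ we have
$T-k^2\le2k$, and therefore
\[
\sigma^2\delta_T\le\frac{\|S_{k^2}\|+2kc}{k^2}\to0
\quad\text{almost surely}.
\]

\textit{Step 2: the costs.}
Given $A$, put $B=[\,I\ \ {-A}\,]$. Then
$Bz_t=\varphi_{t+1}-A\varphi_t$, likewise for $\tilde z_t$, and
$\|B\|^2=N+\|A\|^2$. Averaging
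$\tr(BD_tB^\top)=\|B\tilde z_t\|^2-\|Bz_t\|^2-\sigma^2\|B\|^2$ over $t$
gives
\begin{equation}\label{eq:trace}
\tilde J_T(A)-J_T(A)=\tfrac1T\tr(BS_TB^\top).
\end{equation}
By the Cauchy--Schwarz inequality, the right side is at most
$\delta_T\sigma^2\|B\|^2$ in absolute value. Since
$\sigma^2\|B\|^2\le J_T(A)$, this proves \eqref{eq:relative}.

\textit{Step 3: the minimizers.}
Let $\delta_T<1$, and drop the index $T$. By \eqref{eq:relative} and the
minimality of $\tilde K$,
\[
(1-\delta)J(\tilde K)\le\tilde J(\tilde K)\le\tilde J(K)
\le(1+\delta)J(K).
\]
The function $J$ is $\sigma^2\|A\|^2$ plus a convex quadratic, and its
gradient vanishes at $K$. Hence
\begin{equation}\label{eq:final}
\sigma^2\|\tilde K-K\|^2\le J(\tilde K)-J(K)
\le\frac{2\delta}{1-\delta}\,J(K).
\end{equation}
As $J(K)\le J(0)\le NL^2$, Step~1 gives \eqref{eq:limit}. Finally, the
minimizers of the least-squares cost $\tilde J$ form an affine space. It is
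bounded by \eqref{eq:final}, so it is a single point.
\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:finite}}

We again drop the index $T$. By \eqref{eq:variance},
$\E[\delta^2]\le48\kappa^2/T$. Markov's inequality shows that, with
probability at least $1-p$,
\[
\delta\le 7\kappa/\sqrt{pT}\le\tfrac12 .
\]
Work on this event. Put $B=[\,I\ \ {-K}\,]$,
$\tilde B=[\,I\ \ {-\tilde K}\,]$, and $d=\|\tilde K-K\|$. Add
$\tilde J(K)-\tilde J(\tilde K)\ge0$ to the middle term of
\eqref{eq:final}. By \eqref{eq:trace} and the symmetry of $S$,
\begin{align*}
\sigma^2d^2
&\le(\tilde J-J)(K)-(\tilde J-J)(\tilde K)\\
&=\tfrac1T\tr\big((B-\tilde B)S(B+\tilde B)^\top\big)\\
&\le\sigma^2\delta\,d\,(2\|B\|+d).
\end{align*}
Since $\delta\le\frac12$, it follows that $d\le4\delta\|B\|$. Also
$\sigma^2\|B\|^2\le J(K)\le NL^2$, so $\|B\|\le\sqrt\kappa$ and
$d\le28\kappa^{3/2}/\sqrt{pT}$.
\hfill$\blacksquare$

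\end{document}
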